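# On the optimal coefficient bounds in Carathéodory's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carathéodory's lemma rewrites a linear combination of $m$ vectors over a linearly independent subfamily without reversing any sign. Haeser showed that no coefficient needs to grow by a factor larger than $2^{m-1}$. We determine the best factor for every family of real vectors, not all zero, and every pattern of signs. It is the largest number $\sigma$ of terms lying strictly on one side of a hyperplane spanned by members of the family, within their linear span. This follows from a necessary and sufficient condition for a separable convex bound on the growth factors to be attainable for all magnitudes of the coefficients and all weights. In particular, the best factor valid for all weighted $\ell_q$-norms is $\sigma^{1-1/q}$. The proof is an existence argument based on Brouwer's theorem. For interior point methods on block-structured problems, we obtain growth factors for the multipliers that do not depend on the number of blocks.

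**Mathematical subject classification:** 90C30, 90C05, 52A35, 52C40.

**Key words:** Carathéodory's lemma, basic solutions, nonlinear programming, interior point methods.

## 1 Introduction

The theorem published by Carathéodory in 1911 [4] has a conic form [3] that is now a standard tool in optimization. Let $x=\sum_{i=1}^m\alpha_iv_i$, with $v_i\in\mathbb R^n$ and all $\alpha_i\neq0$. The conic form, known as Carathéodory's lemma, provides a vector $\bar\alpha\in\mathbb R^m$, with support $I$, such that

- (R1) $x=\sum_{i\in I}\bar\alpha_iv_i$;
- (R2) $\bar\alpha_i$ has the sign of $\alpha_i$ for each $i\in I$;
- (R3) the vectors $v_i$, $i\in I$, are linearly independent.

We call such a vector a *reduction* of $\alpha$. A reduction is determined by its support, so there are finitely many.

In nonlinear programming the $v_i$ are gradients of constraints and the $\alpha_i$ are approximate Lagrange multipliers. Property (R2) keeps the multipliers of inequalities non-negative. Property (R3) is the one exploited by constraint qualifications such as the constant positive linear dependence condition (CPLD) [13]. To retain approximate complementarity, one also needs small multipliers to stay small. For this purpose Haeser [9, Theorem 2.1] proved that some reduction satisfies

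$$|\bar\alpha_i|\le 2^{m-1}|\alpha_i|,\qquad i=1,\dots,m, \tag{1}$$

and applied this to two interior point methods.

Other versions of the lemma retain a prescribed independent subfamily [1] or keep track of one linear function of the coefficients [6]. The circuit imbalance measure bounds $\|\bar\alpha\|_\infty/\|\alpha\|_1$ [7, Proposition 3.1], but it can be arbitrarily large for fixed $m$, and it does not compare $\bar\alpha_i$ with $\alpha_i$.

We have not found a sharpening of (1) in print. However, two classical arguments bear on it, and we do not claim them as new. Let $r$ be the rank of the family.

First, the polyhedron $\{z\ge0\mid\sum_iz_i\alpha_iv_i=x\}$ has dimension $m-r$. Its point $(1,\dots,1)$ therefore dominates a convex combination of at most $m-r+1$ vertices. The vertex of largest weight gives (1) with the factor $m-r+1$.

Second, a basis of maximum volume among the terms $\alpha_iv_i$ expresses every term with coefficients in $[-1,1]$ [11]. For this basis, $|\bar\alpha_i/\alpha_i|$ is at most the number of vectors outside the hyperplane spanned by the other basis vectors. That number can be far below $m-r+1$, but (R2) may fail.

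We will show that it is enough to count the terms on *one side* of such hyperplanes, and that (R2) can be kept. The resulting factor $\sigma\le m-r+1$ is optimal for each individual family of vectors and each pattern of signs. As an illustration, take positive multipliers for a problem with lower and upper bounds on $n$ variables and $s$ further inequalities. The factor in (1) is $2^{2n+s-1}$ and the dimension count gives $n+s+1$, whereas $\sigma\le s+1$.

The proof uses the theory of elementary vectors [14] to pass to a covering polyhedron. Its main step finds a suitable vertex of that polyhedron as a fixed point of a parametric linear program. The use of a principle of fixed point type to select a feasible basis goes back to Scarf [15].

Section 2 contains the general criterion (Theorem 2.4), the optimal form of (1) (Theorem 2.5) and the bounds in weighted norms. In Section 3 we estimate $\sigma$ for block-structured problems and consider the internal penalty method. Section 4 deals with the multipliers returned by the method of Chen and Goldfarb [5].

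## 2 Sharp Carathéodory's lemma

Throughout this section $v_1,\dots,v_m\in\mathbb R^n$ are not all zero, $W$ is their span and $r=\dim W$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)$.

**Definition 2.1.** A nonzero $d\in W$ is a *normal* if the vectors $v_i$ orthogonal to $d$ span a subspace of dimension $r-1$. Given nonzero coefficients $\alpha_1,\dots,\alpha_m$, a *side* is a nonempty set of the form

$$S(d)=\{i\mid\alpha_i\,d^{\mathrm T}v_i>0\},$$

where $d$ is a normal. The *side number* $\sigma$ is the largest cardinality of a side.

Up to scaling there are finitely many normals. They span $W$, because the dual basis of any basis chosen among the $v_i$ consists of normals. The sides depend on $\alpha$ only through its signs, and $1\le\sigma\le m-r+1$. In the language of oriented matroids, the sides are the positive parts of the cocircuits.

The first lemma is a form of the classical solvability criterion in terms of elementary vectors [14]. We include its proof.

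**Lemma 2.2.** *Let $x=\sum_i\alpha_iv_i\ne0$, with all $\alpha_i\neq0$. Let $d_1,\dots,d_N$ be the normals satisfying $d_k^{\mathrm T}x=1$, and put*

$$A_{ki}=\max\{\alpha_i\,d_k^{\mathrm T}v_i,0\},\qquad Q=\{z\in\mathbb R^m\mid Az\ge e,\ z\ge0\}.$$

*If $z$ is a vertex of $Q$, then $(z_1\alpha_1,\dots,z_m\alpha_m)$ is a reduction of $\alpha$.*

**Proof.** Write $u_i=\alpha_iv_i$ and $P=\{z\ge0\mid\sum_iz_iu_i=x\}$. Taking inner products with each $d_k$ shows that $P\subset Q$.

We claim that for each $z\in Q$ there is $z'\in P$ with $z'\le z$. Otherwise $x$ lies outside the compact convex set $\{\sum_iz_i'u_i\mid0\le z'\le z\}\subset W$. By separation, the function

$$F(d)=d^{\mathrm T}x-\sum_{i=1}^m z_i\max\{d^{\mathrm T}u_i,0\}$$

is positive at some $\hat d\in W$. Consider the cone of all $d\in W$ such that $d^{\mathrm T}u_i\ge0$ when $\hat d^{\mathrm T}u_i\ge0$, and $d^{\mathrm T}u_i\le0$ for the other indices. This polyhedral cone contains $\hat d$, and it is pointed because the $u_i$ span $W$. Since $F$ is linear on it, $F(d)>0$ for a generator $d$ of some extreme ray.

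The constraints active on an extreme ray have rank $r-1$, so $d$ is a normal. Moreover $d^{\mathrm T}x\ge F(d)>0$. Thus $d$ is a positive multiple of some $d_k$, and $F(d_k)>0$ reads $(Az)_k<1$. This contradiction proves the claim.

Now let $z$ be a vertex of $Q$ and take $z'$ as in the claim. Both $z'$ and $z+(z-z')$ belong to $Q$, so $z=z'$. Hence $z$ is an extreme point of $P$, which means that the vectors $u_i$ with $z_i>0$ are linearly independent. □

By a *cost function* we mean a convex, lower semicontinuous function $\varphi\colon[0,\infty)\to[0,\infty]$ that satisfies $\varphi(0)=0$ and is not identically zero. Such a function is nondecreasing and tends to $+\infty$. Infinite values let us express upper bounds. For $b>0$ we use the conventions $b/0=\infty$ and $b/\infty=0$.

**Lemma 2.3.** *Let $A$ be a non-negative $N\times m$ matrix with nonzero rows $A_1,\dots,A_N$, and let $Q=\{z\mid Az\ge e,\ z\ge0\}$. Suppose that cost functions $\varphi_i$ and numbers $b_i>0$ satisfy*

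$$\sum_{i:\,A_{ki}>0}\frac{b_i}{\varphi_i(1/A_{ki})}\ge1,\qquad k=1,\dots,N. \tag{2}$$

*Then for every $w>0$ there is a vertex $z$ of $Q$ with $\sum_iw_i\varphi_i(z_i)\le w^{\mathrm T}b$.*

**Proof.** *Step 1: preliminary simplifications.* It suffices to treat the case in which every $\varphi_i$ is an increasing homeomorphism of $[0,\infty)$. To see this, for $l=1,2,\dots$ put

$$\varphi_i^l(s)=\frac sl+\min_{0\le u\le s}\{\varphi_i(u)+l(s-u)\}.$$

This function is convex and lies between $s/l$ and $s/l+ls$, so it is such a homeomorphism. The minimum is at most $\varphi_i(s)$, and it is at least $\min\{\varphi_i(s-\eta),l\eta\}$ for $0<\eta\le s$. By lower semicontinuity, $\varphi_i^l\to\varphi_i$ pointwise.

For fixed $\delta>0$ and large $l$, condition (2) therefore holds for the functions $\varphi_i^l$ and the vector $(1+\delta)b$. The special case gives a vertex with $\sum_iw_i\varphi_i^l(z_i)\le(1+\delta)w^{\mathrm T}b$. As $Q$ has finitely many vertices, we can let $l\to\infty$ and then $\delta\to0$, each time along a sequence on which the vertex is constant.

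Assume then that the $\varphi_i$ are homeomorphisms. For $t\in\mathbb R^m$, $t\ge0$, define $z(t)$ by $z_i(t)=\varphi_i^{-1}(t_i)$. Define a matrix $B$ by

$$B_{ki}=\frac1{\varphi_i(1/A_{ki})}\ \text{ if }A_{ki}>0,\qquad B_{ki}=0\ \text{ otherwise}.$$

Its rows $B_k$ are nonzero, and (2) says that $Bb\ge e$. If $A_kz(t)<1$, then every product $A_{ki}z_i(t)$ is less than $1$. Convexity then gives $t_i\le A_{ki}z_i(t)\,\varphi_i(1/A_{ki})$ whenever $A_{ki}>0$, and so $B_kt\le A_kz(t)<1$. Therefore

$$B_kt\ge1\ \Longrightarrow\ A_kz(t)\ge1. \tag{3}$$

We may also assume that $w$ does not lie in the span of fewer than $m$ vectors chosen among the rows of $B$ and the coordinate vectors. Such weights are dense, and the conclusion passes to the limit in $w$, again because $Q$ has finitely many vertices.

*Step 2: a parametric linear program.* For $\rho\in\mathbb R^N$ with $\rho\le e$, consider

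$$\text{Minimize } w^{\mathrm T}y\quad\text{subject to}\quad By\ge\rho,\quad y\ge0. \tag{4}$$

The point $b$ is feasible and $w>0$. Hence solutions exist, and they lie in the compact convex set

$$T=\{y\ge0\mid w^{\mathrm T}y\le w^{\mathrm T}b\}.$$

At any solution, $w$ is a linear combination of the gradients of the active constraints. By the choice of $w$, these gradients span $\mathbb R^m$. Every solution is thus a vertex of the feasible set. Since the solution set is convex, it consists of a single point $y(\rho)$, at which at least $m$ constraints are active.

By duality, the optimal value is $\max\{\rho^{\mathrm T}\pi\mid B^{\mathrm T}\pi\le w,\ \pi\ge0\}$. The dual feasible set is compact, because $B$ is non-negative and has no zero row. So the optimal value is continuous in $\rho$. Consequently, if $\rho^l\to\rho$, every limit point of $y(\rho^l)$ is feasible and optimal for $\rho$. As $T$ is compact, the map $\rho\mapsto y(\rho)$ is continuous.

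*Step 3: a fixed point.* Fix $\gamma\in(0,1)^N$, and for $t\in T$ define

$$\rho_k(t)=\min\{1,\ B_kt+\gamma_k-A_kz(t)\},\qquad k=1,\dots,N.$$

The map $t\mapsto y(\rho(t))$ sends $T$ continuously into itself. By Brouwer's theorem it has a fixed point $t$. We claim that $z=z(t)$ satisfies

$$Az\ge\gamma,\qquad z\ge0, \tag{5}$$

with equality in at least $m$ of these constraints.

If $B_kt\ge1$, then (3) gives $A_kz\ge1>\gamma_k$. It follows that $\rho_k(t)<B_kt$, so the $k$-th constraint holds strictly in both (4) and (5).

If $B_kt<1$, feasibility of $t$ in (4) gives $\rho_k(t)\le B_kt<1$. The minimum defining $\rho_k(t)$ is then its second term, so

$$A_kz-\gamma_k=B_kt-\rho_k(t)\ge0.$$

Finally, $z_i=0$ if and only if $t_i=0$. Thus (5) holds, and its constraints active at $z$ correspond exactly to those of (4) active at $t$. The claim follows from Step 2.

*Step 4: passing to a vertex of $Q$.* For each set of constraints of (5) whose gradients are linearly dependent, fix a nontrivial linear relation among those gradients. The coefficients $\pi_k$ of the rows $A_k$ in this relation are not all zero, since coordinate vectors are independent. If all the constraints of the set are active at one point, then $\sum_k\pi_k\gamma_k=0$. Hence, for $\gamma$ outside a finite union of hyperplanes, the constraints of (5) active at any point have independent gradients.

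Choose vectors $\gamma^l\in(0,1)^N$ outside this union with $\gamma^l\to e$, and let $t^l$ be corresponding fixed points. Passing to a subsequence, we may assume that $t^l\to t\in T$ and that the same $m$ independent constraints are active at every $z(t^l)$. Then $z(t)$ belongs to $Q$ and has $m$ independent active constraints, so it is a vertex. It satisfies $\sum_iw_i\varphi_i(z_i(t))=w^{\mathrm T}t\le w^{\mathrm T}b$. □

We can now decide which separable convex bounds may be added to Carathéodory's lemma.

**Theorem 2.4.** *Fix the vectors $v_i$, a sign for each coefficient, cost functions $\varphi_i$ and numbers $b_i>0$. The following are equivalent.*

(a) *For every $\alpha$ with the given signs and every $w>0$, some reduction $\bar\alpha$ of $\alpha$ satisfies*

$$\sum_{i=1}^mw_i\,\varphi_i\!\left(\frac{|\bar\alpha_i|}{|\alpha_i|}\right)\le\sum_{i=1}^mw_ib_i. \tag{6}$$

(b) *For every side $S$ and all positive numbers $\theta_i$, $i\in S$, with sum $1$,*

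$$\sum_{i\in S}\frac{b_i}{\varphi_i(1/\theta_i)}\ge1.$$

*Condition* (b) *remains necessary if $\bar\alpha$ in* (a) *is required to satisfy only* (R1) *and* (R3).

**Proof.** Assume (b). If $x=\sum_i\alpha_iv_i$ is zero, take $\bar\alpha=0$. Otherwise let $A$ be the matrix of Lemma 2.2. Its $k$-th row has support $S(d_k)$, and $\sum_iA_{ki}\ge d_k^{\mathrm T}x=1$. For $i\in S(d_k)$ put $\theta_i=A_{ki}/\sum_jA_{kj}$. Then $\theta_i\le A_{ki}$, so $\varphi_i(1/A_{ki})\le\varphi_i(1/\theta_i)$, and (b) implies (2). Let $z$ be the vertex given by Lemma 2.3. By Lemma 2.2, $\bar\alpha_i=z_i\alpha_i$ defines a reduction, and it satisfies (6).

Now suppose that (b) fails for a side $S=S(d)$ and some $\theta$. Replacing $v_i$ by $-v_i$ where necessary, we may assume that all the given signs are positive. Each $\varphi_i(1/\theta_i)$, $i\in S$, is positive, and we can choose finite numbers $c_i$ with

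$$0<c_i<\varphi_i(1/\theta_i),\qquad\sum_{i\in S}b_i/c_i<1.$$

Put $w_i=1/c_i$ for $i\in S$, and take the other weights positive and small enough that $w^{\mathrm T}b<1$.

Choose a set $H$ of $r-1$ indices such that $\{v_i\}_{i\in H}$ is a basis of $W\cap d^\perp$. For $k=1,2,\dots$ define

$$\alpha_i^k=\begin{cases}\theta_i/d^{\mathrm T}v_i,& i\in S,\\ k,& i\in H,\\ 1/k,&\text{otherwise},\end{cases}\qquad x^k=\sum_{i=1}^m\alpha_i^kv_i.$$

Then $d^{\mathrm T}x^k\to1$. Suppose that for every $k$ some $\bar\alpha^k$ satisfies (R1), (R3) and (6) with respect to $\alpha^k$. Since cost functions tend to infinity, there is $L$, independent of $k$, with $|\bar\alpha_i^k|\le L\alpha_i^k$ for all $i$. The right-hand side of

$$\sum_{i\in H}(k-\bar\alpha_i^k)v_i=\sum_{i\notin H}(\bar\alpha_i^k-\alpha_i^k)v_i$$

is therefore bounded. By independence, $k-\bar\alpha_i^k$ is bounded for each $i\in H$. So, for large $k$, the support of $\bar\alpha^k$ contains $H$.

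This support has at most $r$ elements and $d^{\mathrm T}x^k\ne0$, so it equals $H\cup\{j\}$ for some $j\notin H$. Along a subsequence $j$ is constant, and

$$\bar\alpha_j^k\,d^{\mathrm T}v_j=d^{\mathrm T}x^k\to1.$$

If $j\notin S$, this contradicts $|\bar\alpha_j^k|\le L/k$. Hence $j\in S$ and $\bar\alpha_j^k/\alpha_j^k\to1/\theta_j$. By lower semicontinuity, the $j$-th term on the left of (6) eventually exceeds $w_jc_j=1>w^{\mathrm T}b$, a contradiction. Property (R2) was not used in this part. □

The optimal form of Haeser's theorem is the following.

**Theorem 2.5.** *Let $x=\sum_{i=1}^m\alpha_iv_i$, where the $v_i\in\mathbb R^n$ are not all zero and every $\alpha_i$ is nonzero. Let $\sigma$ be the side number. Then some $\bar\alpha$ satisfies* (R1), (R2), (R3) *and*

$$|\bar\alpha_i|\le\sigma|\alpha_i|,\qquad i=1,\dots,m. \tag{7}$$

*For these vectors, no constant smaller than $\sigma$ serves for all coefficients with the signs of $\alpha$, even if* (R2) *is dropped.*

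*More generally, let $C_1,\dots,C_m$ be positive real numbers. Every coefficient vector with these signs has a reduction with $|\bar\alpha_i|\le C_i|\alpha_i|$ for all $i$ if and only if*

$$\sum_{i\in S}\frac1{C_i}\le1\quad\text{for every side }S. \tag{8}$$

**Proof.** In Theorem 2.4 take $b_i=1$, and let $\varphi_i$ be zero on $[0,C_i]$ and infinite elsewhere. Then (6) says that $|\bar\alpha_i|\le C_i|\alpha_i|$ for all $i$. Condition (b) fails exactly when, for some side $S$, there are positive numbers $\theta_i<1/C_i$, $i\in S$, with sum $1$. This happens exactly when (8) fails. If all $C_i$ equal $C$, condition (8) becomes $C\ge\sigma$. The assertion about (R2) follows from the last sentence of Theorem 2.4. □

Other cost functions give optimal bounds on the total size of the coefficients.

**Corollary 2.6.** *Under the hypotheses of Theorem 2.5, let $w\ge0$.*

(i) *For each $1\le q<\infty$ there is a reduction with*

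$$\sum_{i=1}^m w_i|\bar\alpha_i|^q\le\sigma^{q-1}\sum_{i=1}^m w_i|\alpha_i|^q.$$

(ii) *For each $C\ge\sigma$ there is a reduction with $|\bar\alpha_i|\le C|\alpha_i|$ for all $i$ and*

$$\sum_{i=1}^m w_i|\bar\alpha_i|\le\frac C{C-\sigma+1}\sum_{i=1}^m w_i|\alpha_i|.$$

*For any given vectors and signs, $\sigma^{q-1}$ and $C/(C-\sigma+1)$ are the smallest factors that serve for all magnitudes $|\alpha_i|$ and all weights.*

**Proof.** There are finitely many reductions, so it suffices to consider $w>0$. We apply Theorem 2.4 with all $b_i$ equal to a number $D$. The weights used there are $w_i|\alpha_i|^q$ in (i) and $w_i|\alpha_i|$ in (ii).

For (i), take $\varphi_i(s)=s^q$. Condition (b) reads $D\sum_{i\in S}\theta_i^q\ge1$. The minimum of this sum is $|S|^{1-q}$, so (b) is equivalent to $D\ge\sigma^{q-1}$.

For (ii), take $\varphi_i(s)=s$ on $[0,C]$ and $\varphi_i(s)=\infty$ for $s>C$. Condition (b) reads

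$$D\sum_{i\in S:\ \theta_i\ge1/C}\theta_i\ge1.$$

Since $|S|\le\sigma\le C$, some $\theta_i$ is at least $1/C$. At most $\sigma-1$ terms are thus omitted, and the sum is at least $1-(\sigma-1)/C$. On a side with $\sigma$ elements this value is approached by letting $\sigma-1$ of the $\theta_i$ increase to $1/C$. So (b) is equivalent to $D\ge C/(C-\sigma+1)$. □

The last count is similar to those used in rounding covering problems [10] and in filtering [12].

To compare (7) with (1), let $v_1,\dots,v_r$ be independent, let $v_r=v_{r+1}=\dots=v_m$, and take positive coefficients. Then $\sigma=m-r+1$. Hence the best factor depending only on $m$ and $r$ is $m-r+1$, and the best one depending only on $m$ is $m$. For the vertices of a regular pentagon centered at the origin, again with positive coefficients, we have $2^{m-1}=16$, $m-r+1=4$ and $\sigma=2$.

Our proof establishes existence only. The matrix of Lemma 2.2 may have exponentially many rows, and we do not know whether a reduction satisfying (7) can always be found in polynomial time.

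## 3 Internal penalty method

Let $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and consider

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0.$$

For a parameter $\tau>0$, the internal penalty method [8] produces a point $x$ with $g(x)<0$ and

$$\nabla f(x)+\sum_{j=1}^m\mu_j\nabla g_j(x)=\varepsilon. \tag{9}$$

Here $\varepsilon$ is the residual of the subproblem. The multipliers are $\mu_j=\tau/g_j(x)^2$ for the inverse barrier and $\mu_j=\tau/|g_j(x)|$ for the logarithmic barrier.

For a fixed problem, any finite factor in (1) suffices for the limit arguments of [9], and the constraint qualifications needed in such arguments have since been studied further [1, 2]. What Section 2 adds is control of the multipliers at each iterate, with a factor that can remain small as the problem grows.

**Definition 3.1.** Let $\ell\ge1$ and $s\ge0$. A family of vectors is *$(\ell,s)$-structured* if the coordinates can be partitioned into blocks so that:

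- apart from at most $s$ *coupling* vectors, each vector is assigned to a block that contains its support;
- no open half-space $\{v\mid d^{\mathrm T}v>0\}$ contains more than $\ell$ of the vectors assigned to the same block.

For instance, suppose that all but $s$ constraints involve a single block of variables, with at most $\ell$ constraints per block. Then the gradients are $(\ell,s)$-structured at every point. Lower and upper bounds on the variables, together with $s$ arbitrary constraints, give a $(1,s)$-structured family.

**Proposition 3.2.** *If the terms $\alpha_iv_i$ are not all zero and form an $(\ell,s)$-structured family, then $\sigma\le(s+1)\ell$.*

**Proof.** Let $d$ be a normal, and write $d=\sum_\beta d_\beta$ with $d_\beta$ supported in block $\beta$. Let $s_0$ be the number of coupling vectors orthogonal to $d$. Let $\mathcal B$ be the set of blocks to which some non-coupling vector with index in $S(d)$ is assigned.

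Suppose that $|\mathcal B|\ge s_0+2$, and select $s_0+1$ blocks of $\mathcal B$. There are scalars $\gamma_\beta$, not all zero and vanishing outside the selected blocks, such that $u=\sum_\beta\gamma_\beta d_\beta$ is orthogonal to those $s_0$ coupling vectors. If $v_i$ is assigned to block $\beta$, then $u^{\mathrm T}v_i=\gamma_\beta d^{\mathrm T}v_i$.

Thus $u$ is orthogonal to every $v_i$ that is orthogonal to $d$. These vectors span $W\cap d^\perp$, so there is a scalar $\gamma$ with $u^{\mathrm T}v_i=\gamma d^{\mathrm T}v_i$ for all $i$. It follows that $\gamma_\beta=\gamma$ for all $\beta\in\mathcal B$. This is impossible, since one of these scalars is zero and another is not.

Therefore $|\mathcal B|\le s_0+1$, and

$$|S(d)|\le(s_0+1)\ell+(s-s_0)\le(s+1)\ell.\qquad\square$$

**Theorem 3.3.** *Let $g(x)<0$ and $\mu>0$ satisfy* (9). *Assume that the gradients $\nabla g_j(x)$ are not all zero, and let $\sigma$ be their side number for positive coefficients. Then there is $\bar\mu\ge0$, supported on linearly independent gradients, that satisfies* (9) *with the same residual and $\bar\mu\le\sigma\mu$.*

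*For each $0<\eta<1$, one may instead require*

$$\bar\mu\le\frac\sigma\eta\,\mu,\qquad\sum_{j=1}^m\bar\mu_j|g_j(x)|\le\frac1{1-\eta}\sum_{j=1}^m\mu_j|g_j(x)|.$$

*If the gradients are $(\ell,s)$-structured, both statements hold with $(s+1)\ell$ in place of $\sigma$.*

**Proof.** Apply Theorem 2.5 to $\sum_j\mu_j\nabla g_j(x)$. For the second statement use Corollary 2.6(ii) with $w_j=|g_j(x)|$ and $C=\sigma/\eta$, noting that $C/(C-\sigma+1)\le1/(1-\eta)$. The last statement follows from Proposition 3.2. □

For the logarithmic barrier on an $(\ell,s)$-structured problem, we obtain $\bar\mu_j|g_j(x)|\le(s+1)\ell\tau$ for every $j$, whatever the number of blocks.

The following example shows that the factor $\sigma$ is needed even at exact barrier minimizers of linear programs. Take any vectors $v_j$, not all zero, and any $C<\sigma$. By Theorem 2.5 there is $\alpha>0$ that has no reduction with $\bar\alpha\le C\alpha$. Put

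$$f(x)=-\sum_{j=1}^m\alpha_jv_j^{\mathrm T}x,\qquad g_j(x)=v_j^{\mathrm T}x-\frac\tau{\alpha_j}.$$

The logarithmic barrier function is convex and stationary at $x=0$, and the multipliers there are $\mu=\alpha$. So $\sigma$ cannot be replaced by $C$ in the first statement of Theorem 3.3.

## 4 Chen and Goldfarb's interior point method

We now allow equality constraints. With $f$, $h$ and $c$ continuously differentiable, consider

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad c(x)\ge0.$$

Let $L(x,\lambda,y)=f(x)-\lambda^{\mathrm T}c(x)+y^{\mathrm T}h(x)$ and $C(x)=\operatorname{diag}(c(x))$. For a barrier parameter $\mu>0$ and a tolerance $\varepsilon>0$, the inner algorithm of [5] (see also [9, Algorithm 4.1]) stops when it finds a triple with $c(x)>0$ and

$$\big\|\big(\nabla_xL(x,\lambda,y),\ C(x)\lambda-\mu e,\ h(x)\big)\big\|_2\le\varepsilon,\qquad\lambda\ge-\varepsilon e. \tag{10}$$

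Here multipliers of both signs occur. We measure the violation of the Karush–Kuhn–Tucker conditions by

$$R(x,\lambda,y)=\big\|\big(\nabla_xL(x,\lambda,y),\ C(x)\lambda,\ \min\{\lambda,0\},\ h(x)\big)\big\|_2.$$

**Proposition 4.1.** *Let $(x,\lambda,y)$ satisfy $c(x)>0$ and* (10). *Consider the combination*

$$-\sum_i\lambda_i\nabla c_i(x)+\sum_iy_i\nabla h_i(x),$$

*with zero multipliers omitted. Assume that its terms are not all zero, and let $\sigma$ be its side number. For each of the following properties there is a pair $(\bar\lambda,\bar y)$, supported on linearly independent gradients, that has the property and satisfies $\nabla_xL(x,\bar\lambda,\bar y)=\nabla_xL(x,\lambda,y)$:*

(i) *$\bar\lambda_i\ge-\sigma\varepsilon$, $\ |c_i(x)\bar\lambda_i|\le\sigma(\mu+\varepsilon)$ and $|\bar y_i|\le\sigma|y_i|$ for all $i$;*

(ii) *$R(x,\bar\lambda,\bar y)\le\sqrt\sigma\,R(x,\lambda,y)$.*

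**Proof.** By (10), $\lambda_i\ge-\varepsilon$ and $|c_i(x)\lambda_i|\le\mu+\varepsilon$. The reduction of Theorem 2.5 reverses no sign and multiplies each absolute value by at most $\sigma$. This gives (i).

For (ii), give $\lambda_i$ the weight $w_i=c_i(x)^2+1$ if $\lambda_i<0$, and $w_i=c_i(x)^2$ otherwise. Give each $y_i$ the weight zero. Then

$$R(x,\lambda,y)^2=\|\nabla_xL(x,\lambda,y)\|_2^2+\|h(x)\|_2^2+\sum_iw_i\lambda_i^2.$$

By (R2), the same formula holds for any reduction, with the same weights. By (R1), its first two terms are unchanged. Corollary 2.6(i) with $q=2$ provides a reduction for which the last term grows by a factor of at most $\sigma$. □

Suppose that all but $s$ of the constraints, equalities included, involve a single block of variables, with at most $\ell$ constraints per block. Proposition 3.2 then applies for every choice of signs. Hence the multipliers returned by the method can be replaced by multipliers with independent gradients while $R$ grows by a factor of at most $\sqrt{(s+1)\ell}$, independently of the number of blocks.

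## References

[1] R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, *A relaxed constant positive linear dependence constraint qualification and applications.* Mathematical Programming, **135** (2012), 255–273.

[2] R. Andreani, J.M. Martínez, A. Ramos and P.J.S. Silva, *Strict constraint qualifications and sequential optimality conditions for constrained optimization.* Mathematics of Operations Research, **43** (2018), 693–717.

[3] D.P. Bertsekas, *Nonlinear Programming*, 2nd edition. Athena Scientific (1999).

[4] C. Carathéodory, *Über den Variabilitätsbereich der Fourierschen Konstanten von positiven harmonischen Funktionen.* Rend. Circ. Mat. Palermo, **32** (1911), 193–217.

[5] L. Chen and D. Goldfarb, *Interior-point $\ell_2$-penalty methods for nonlinear programming with strong global convergence properties.* Mathematical Programming, **108** (2006), 1–36.

[6] D. Dadush, L.A. Végh and G. Zambelli, *On finding exact solutions of linear programs in the oracle model.* arXiv:2606.11820 (2026).

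[7] F. Ekbatani, B. Natura and L.A. Végh, *Circuit imbalance measures and linear programming.* arXiv:2108.03616 (2021).

[8] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley (1968).

[9] G. Haeser, *On the global convergence of interior-point nonlinear programming algorithms.* Computational & Applied Mathematics, **29** (2010), 125–138.

[10] D.S. Hochbaum, *Approximation algorithms for the set covering and vertex cover problems.* SIAM Journal on Computing, **11** (1982), 555–556.

[11] D.E. Knuth, *Semi-optimal bases for linear dependencies.* Linear and Multilinear Algebra, **17** (1985), 1–4.

[12] J.-H. Lin and J.S. Vitter, *$\varepsilon$-approximations with minimum packing constraint violation.* Proceedings of the 24th ACM Symposium on Theory of Computing (1992), 771–782.

[13] L. Qi and Z. Wei, *On the constant positive linear dependence condition and its application to SQP methods.* SIAM Journal on Optimization, **10** (2000), 963–981.

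[14] R.T. Rockafellar, *The elementary vectors of a subspace of $R^N$.* In: Combinatorial Mathematics and its Applications, University of North Carolina Press (1969), 104–127.

[15] H.E. Scarf, *The core of an $N$ person game.* Econometrica, **35** (1967), 50–69.
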